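# FINITE-ENSEMBLE ERROR BOUNDS AND LONG-TIME BEHAVIOUR OF SCORE MATCHING FILTERS FOR LINEAR GAUSSIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Turčičová, Mandel and Eben proved that their score matching filter with Gaussian resampling is consistent at a fixed time and in a fixed dimension. They left the convergence of the version with perturbed observations open. We prove finite-ensemble bounds for both filters on linear Gaussian systems. Assume that the Kalman filter is stable, that its forecast precision matrices are well conditioned and obey a sparse linear model, and that the score matching equations are well conditioned entrywise. The last condition is automatic for elementary designs with a fixed stencil on a grid. In dimension $n$ and over $T$ steps, the unmodified filter with perturbed observations and $N\gtrsim\log(nT)$ members then has covariance error $O(\sqrt{\log(nT)/N})$ with high probability, and this rate is sharp. Its precision estimate is within $O(\log(nT)/N)$ of the estimate from an exact independent sample. The dynamics and the observation operator may be dense. For the resampling filter, our bound has a factor exponential in time, and an example shows that this filter can lose accuracy within $2\log N$ steps.

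*2020 Mathematics Subject Classification.* 62M20, 62H12, 93E11.

*Key words and phrases.* Score matching, ensemble filter, precision matrix, concentration of measure, filter stability.

## 1. Introduction.

An ensemble filter for a large system has to estimate the forecast covariance from far fewer members than there are state variables. For a Gaussian Markov random field, one can instead fit the precision matrix by a linear combination of sparse design matrices [24]. Score matching estimation (SME) [14, 12] reduces this fit to a linear system. Turčičová, Mandel and Eben [23] built on it a filter with Gaussian resampling (SMEF-GR) and a filter with perturbed observations (SMEF). Their main result [23, Theorem 4.1] states that the forecast mean and covariance of SMEF-GR converge in probability as the ensemble size $N$ grows, with the time and the dimension fixed. They left the convergence of SMEF open, because its members are not Gaussian and the moment bounds used for the ensemble Kalman filter (EnKF) in [16, 18] are not available.

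More is known about other ensemble filters. Time-uniform estimates for the EnKF, with an ensemble larger than the dimension $n$, are proved in [8]. Small ensembles are treated for a single update in [2], and for several steps, with resampling and constants growing in time, in [1]. Multi-step bounds for banded, tapered and thresholded covariances are given in [6], using estimation rates for conditionally independent members. The analysis of a local EnKF in [21] needs only $N\gtrsim\log n$, but assumes that the ensemble covariance stays localized. Other filters with sparse precision matrices appear in [20, 13, 10].

The closest result known to us is due to Cheng, Sanz-Alonso and Waniorek [7]. Their localized square-root filter approximates the Kalman filter at all times, with an ensemble logarithmic in the number of spatial blocks. They assume noise-free dynamics, weakly coupled blocks and block-local observations, and their bound contains a bias proportional to the coupling.

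Our main result, Theorem 4.3, concerns SMEF exactly as defined in [23]. We assume a stable and well-conditioned Kalman filter, a sparse design with bounded entrywise sensitivity, and forecast precision matrices within a small distance $\eta$ of the linear model. Over $T$ steps, the covariance error is then of order $\varepsilon\approx\sqrt{\log(nT)/N}+\eta$ with high probability. Model noise is allowed, and the dynamics and the observations need not be local or weakly coupled. Moreover, the precision estimate differs by only $O(\varepsilon^2)$ from the SME of an independent sample from the exact forecast distribution. So for $\eta=0$, the dependence between members has no first-order effect on the estimate, even if $n$ and $T$ are exponentially large in $N$.

Theorem 4.4 is a quantitative form of [23, Theorem 4.1], with a constant exponential in time. Theorem 5.2 shows that this growth is real. Thus, of the two filters, it is SMEF that is always accurate over long horizons under our assumptions.

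We couple the filter to an ideal ensemble, as in [16, 18], and use the orthogonality of Kalman increments to later errors [3]. The main work is to show that the estimated precision matrices are Lipschitz functions of the underlying Gaussian variables on a set of high probability, with a constant independent of $n$ and $T$. Gaussian concentration and an argument of leave-one-out type (cf. [11]) then control the feedback between the gain and the ensemble.

Sections 2 and 3 contain deterministic estimates for SME. The filters and the main theorems are in Section 4. Section 5 treats sharpness and systems with local interactions, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Score matching estimation.

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Further, $\|X\|_{\max}$ is the largest absolute value of an entry of $X$, and $\|X\|_{\rm row}$ is the largest Euclidean norm of a row. These two agree for a column vector. The order of symmetric matrices is denoted by $\preceq$.

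The design matrices $A_1,\dots,A_r\in\mathbb R^{n\times n}$ are symmetric and linearly independent. Their span is $\mathcal L$, and $\Pi$ is the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal L$. Let $\mathcal E$ be the set of positions at which some $A_k$ is nonzero, and let $d$ be the largest number of such positions in a row. If $B$ is supported on $\mathcal E$, then

$$
\begin{aligned}
\|BX\|_F&\le\sqrt d\,\|B\|_F\|X\|_{\rm row}, &\|BX\|_{\rm row}&\le\sqrt d\,\|B\|\,\|X\|_{\rm row},\\
\|B\|&\le d\,\|B\|_{\max}, &\|XB\|_{\max}&\le d\,\|X\|_{\max}\|B\|_{\max}.
\end{aligned}\tag{1}
$$

The first two hold because the $\ell^1$ norm of a row of $B$ is at most $\sqrt d$ times its Euclidean norm.

Our hypotheses involve one parameter $K\ge2$. *The letter $C$ denotes $K^c$ for an absolute constant $c$, which may change from line to line.*

**2.2. The estimator.** Let $S=N^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$ be a sample covariance. The SME of the precision matrix is $\mathcal Q(S)=\sum_k\beta_kA_k$, where $[\operatorname{tr}(SA_kA_l)]\beta=[\operatorname{tr}A_k]$, see [23, Theorem 3.1]. Equivalently, $\mathcal Q(S)\in\mathcal L$ solves

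$$\Pi\big(S\,\mathcal Q(S)\big)=\Pi I.\tag{2}$$

For $\Sigma\succ0$, the operator $\mathcal G_\Sigma B=\Pi(\Sigma B)$ is self-adjoint on $\mathcal L$, and its spectrum lies between the extreme eigenvalues of $\Sigma$. We define the *entrywise sensitivity* of the design by

$$\Lambda(\Sigma)=\max\{\|\mathcal G_\Sigma^{-1}\Pi X\|_{\max}:\|X\|_{\max}\le1\}.\tag{3}$$

A constant of this kind also appears in the theory for independent samples [17].

**2.3. Lipschitz continuity of SME.**

**Lemma 2.1.** *Let $K^{-1}I\preceq\Sigma\preceq KI$, $d\le K$, $\Lambda(\Sigma)\le K$, and $\|\Sigma^{-1}-Q^\circ\|\le\eta\le1$ for some $Q^\circ\in\mathcal L$. Let $S,S'$ be symmetric and within $1/(2K^2)$ of $\Sigma$ in $\|\cdot\|_{\max}$. Then $\operatorname{tr}(BSB)\ge\|B\|_F^2/(2K)$ for all $B\in\mathcal L$, so $\mathcal Q(S)$ exists, and*

$$\|\mathcal Q(S)-\Sigma^{-1}\|\le C(\|S-\Sigma\|_{\max}+\eta),\qquad\|\mathcal Q(S)-\mathcal Q(S')\|\le C\|S-S'\|_{\max}.\tag{4}$$

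*Proof.* Put $\alpha=\|S-\Sigma\|_{\max}$. Each column of $B$ has at most $d$ nonzero entries, so $|\operatorname{tr}(B(S-\Sigma)B)|\le d\alpha\|B\|_F^2$. This gives the first claim.

If $B\in\mathcal L$ and $\Pi(SB)=\Pi X$, then $\mathcal G_\Sigma B=\Pi(X-(S-\Sigma)B)$. Hence $\|B\|_{\max}\le K\|X\|_{\max}+\frac12\|B\|_{\max}$, and $\|B\|\le2K^2\|X\|_{\max}$ by (1). Apply this first to
$$B=\mathcal Q(S)-Q^\circ,\qquad X=\Sigma(\Sigma^{-1}-Q^\circ)+(\Sigma-S)Q^\circ,$$
and then to $B=\mathcal Q(S)-\mathcal Q(S')$ and $X=(S'-S)\mathcal Q(S')$. ∎

## 3. Sensitivity of SME for a Gaussian Markov random field.

The *elementary design* of a graph on $\{1,\dots,n\}$ spans all symmetric matrices supported on the diagonal and the edges. Let $\operatorname{vol}(j)$ be the largest number of vertices in a ball of radius $j$. The next proof uses polynomial approximation of the inverse, as in [9].

**Lemma 3.1.** *Let $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Every design has $\Lambda(\Sigma)\le\kappa n$. An elementary design has*

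$$\Lambda(\Sigma)\le\kappa^{-1}\sum_{j\ge0}(1-\kappa^{-2})^j\operatorname{vol}(j+1).\tag{5}$$

*Proof.* The first claim follows from $\|\mathcal G_\Sigma^{-1}\Pi X\|_F\le\kappa\|X\|_F$.

For the second, fix $(a,b)\in\mathcal E$, put $E=(e_ae_b^\top+e_be_a^\top)/2$, and let $\mathcal B_j$ be the ball of radius $j$ about $a$. If $B$ is supported on $\mathcal B_j\times\mathcal B_j$, the nonzero columns of $\Sigma B$ are indexed by $\mathcal B_j$. So $\mathcal G_\Sigma B$ is supported on $\mathcal B_{j+1}\times\mathcal B_{j+1}$. Consequently, $(I-\mathcal G_\Sigma/\kappa)^jE$ has at most $\operatorname{vol}(j+1)^2$ nonzero entries, and its Frobenius norm is at most $(1-\kappa^{-2})^j$. By the Neumann series, the absolute values of the entries of $\mathcal G_\Sigma^{-1}E$ sum to at most the right side of (5). Finally, $(\mathcal G_\Sigma^{-1}\Pi X)_{ab}=\langle\mathcal G_\Sigma^{-1}E,X\rangle$. ∎

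For a fixed stencil on a grid, $\operatorname{vol}(j)$ grows polynomially, so (5) is bounded independently of $n$.

## 4. Filtering.

**4.1. State space model and assumptions.** Consider

$$X_t=MX_{t-1}+e_t^X,\qquad Y_t=HX_t+e_t^Y,\qquad t\ge1,\tag{6}$$

with independent $X_0\sim\mathcal N(\mu_0,\Sigma_0)$, $e_t^X\sim\mathcal N(0,\Psi)$ and $e_t^Y\sim\mathcal N(0,R)$, where $R\succ0$. Put $J=H^\top R^{-1}H$. Let $\mu_t$, $\Sigma_t$ and $Q_t=\Sigma_t^{-1}$ be the Kalman forecast mean, covariance and precision at time $t\ge1$, for data $y_1,y_2,\dots$. They satisfy

$$
\begin{aligned}
\Sigma_t^a&=(Q_t+J)^{-1},&\mu_t^a&=\Sigma_t^a(Q_t\mu_t+H^\top R^{-1}y_t),\\
\Sigma_{t+1}&=M\Sigma_t^aM^\top+\Psi,&\mu_{t+1}&=M\mu_t^a.
\end{aligned}\tag{7}
$$

Forecast errors are propagated by $F_t=M\Sigma_t^aQ_t$. Put $F_{t,s}=F_{t-1}\cdots F_s$ and $F_{t,t}=I$.

**Assumption 4.1.** There are $K\ge2$ and $\eta\ge0$ such that, for $1\le t\le T$,

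(a) $K^{-1}I\preceq\Sigma_t\preceq KI$,

(b) $\sum_{s=1}^t\|F_{t,s}\|\le K$,

(c) $d\le K$ and $\Lambda(\Sigma_t)\le K$, and

(d) $\|Q_t-Q_t^\circ\|\le\eta$ for some $Q_t^\circ\in\mathcal L$.

These conditions involve only the exact Kalman filter and the design. They allow dense $M$ and $H$, and unstable $M$. With nondegenerate model noise, (b) follows from (a) by the usual Lyapunov argument, after enlarging $K$.

**Lemma 4.2.** *If $\Psi\succeq\kappa^{-1}I$ and $\Sigma_t\preceq\kappa I$ for $1\le t\le T$, then $\|F_{t,s}\|\le\kappa(1-\kappa^{-2})^{(t-s)/2}$ for $s\le t\le T$. Hence the sum in (b) is at most $2\kappa^3$.*

*Proof.* Since $Q_t\preceq Q_t+J$, we have $F_t\Sigma_tF_t^\top\preceq\Sigma_{t+1}-\Psi\preceq(1-\kappa^{-2})\Sigma_{t+1}$ for $t<T$. Iterate, and use $\Sigma_s\succeq\Psi$. ∎

**4.2. Score matching filters and their errors.** We recall the two filters of [23]. Both start from independent $X_{0i}^a\sim\mathcal N(\mu_0,\Sigma_0)$, $i=1,\dots,N$. At time $t$, both form
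$$X_{ti}^f=MX_{t-1,i}^a+V_{ti},\qquad V_{ti}\sim\mathcal N(0,\Psi),$$
and compute the sample mean $\bar X_t$, the sample covariance $S_t$, and $\hat Q_t=\mathcal Q(S_t)$. All random numbers are drawn independently of each other and of (6). The filters differ in the analysis step.

**Algorithm 1 (SMEF-GR).** Solve $(\hat Q_t+J)\hat\mu_t^a=\hat Q_t\bar X_t+H^\top R^{-1}y_t$, and draw the members $X_{ti}^a$ from $\mathcal N(\hat\mu_t^a,(\hat Q_t+J)^{-1})$.

**Algorithm 2 (SMEF).** Draw $W_{ti}\sim\mathcal N(0,R)$, and solve $(\hat Q_t+J)X_{ti}^a=\hat Q_tX_{ti}^f+H^\top R^{-1}(y_t+W_{ti})$.

A filter is *well defined up to time $T$* if $\hat Q_1,\dots,\hat Q_T$ exist and are positive definite.

The *ideal ensemble* is obtained by running SMEF with the same random numbers and with $Q_t$ in place of $\hat Q_t$. Given the data, its forecast members $X_{ti}^\star$ are an independent sample from $\mathcal N(\mu_t,\Sigma_t)$ (Lemma 4.5). Let $S_t^\star$ be their sample covariance. For $\delta\in(0,1)$, put

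$$\tau=\sqrt{\frac{6\log(4nT/\delta)}N},\qquad\varepsilon=\tau+\eta,\qquad\rho_t=\max_{1\le s<t}\|\mu_s^a-\mu_s\|\quad(\rho_1=0).\tag{8}$$

**Theorem 4.3 (SMEF).** *There is an absolute constant $c$ such that the following holds with $C=K^c$. Suppose that Assumption 4.1 holds and $C\varepsilon\le1$. Then there is an event $\Omega$ with $P(\Omega)\ge1-\delta$, determined by the random numbers of the filter and not depending on the data, on which SMEF is well defined up to time $T$ and, for all $t\le T$,*

$$\|\hat Q_t-Q_t\|+\|\hat Q_t^{-1}-\Sigma_t\|\le C\varepsilon,\tag{9}$$

$$\|S_t-S_t^\star\|_{\max}+\|\hat Q_t-\mathcal Q(S_t^\star)\|\le C\varepsilon^2.\tag{10}$$

*For every fixed data sequence and $t\le T$,*

$$\mathbb E\big[\|\bar X_t-\mu_t\|^2\,\big|\,\Omega\big]^{1/2}\le C\big(\sqrt{n/N}+\varepsilon\rho_t\big).\tag{11}$$

*If the data are generated by (6), then, for $t\le T$,*

$$\Sigma_t\preceq\mathbb E\big[(X_t-\bar X_t)(X_t-\bar X_t)^\top\,\big|\,\Omega\big]\preceq(1+C\varepsilon^2)\Sigma_t.\tag{12}$$

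The proof is given in Appendix B.

**Theorem 4.4 (SMEF-GR).** *There is an absolute constant $c$ such that the following holds with $C=K^c$. Fix the data, and suppose that Assumption 4.1 holds and $C^T\varepsilon\le1$. With probability at least $1-\delta$, SMEF-GR is well defined up to time $T$ and, for all $t\le T$,*

$$\|\hat Q_t-Q_t\|+\|\hat Q_t^{-1}-\Sigma_t\|\le C^t\varepsilon,\qquad\|\bar X_t-\mu_t\|\le C^t\varepsilon(\sqrt n+\rho_t).\tag{13}$$

*Proof.* Put $D_t=\hat Q_t-Q_t$, and suppose that $t<T$ and $\alpha=K\|D_t\|\le\frac12$. Then $(1-\alpha)\Sigma_t^a\preceq(\hat Q_t+J)^{-1}\preceq(1+2\alpha)\Sigma_t^a$. Given the past, the next forecast ensemble is therefore an independent Gaussian sample, with mean $M\hat\mu_t^a$ and with covariance within $2K\alpha$ of $\Sigma_{t+1}$ in norm. By Lemma A.1 and the Gaussian tail bound,
$$\|S_{t+1}-\Sigma_{t+1}\|_{\max}\le8K\tau+2K\alpha,\qquad\|\bar X_{t+1}-M\hat\mu_t^a\|_{\max}\le\sqrt{2K}\,\tau,$$
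except with conditional probability at most $\delta/T$. The same holds for the first forecast, with $\alpha=0$ and $\hat\mu_0^a=\mu_0$.

Lemma 2.1 gives $\|D_{t+1}\|\le C(\varepsilon+\|D_t\|)$ as long as $\varepsilon+\|D_t\|\le1/C$. Moreover,
$$M\hat\mu_t^a-\mu_{t+1}=F_t\Sigma_t(I+D_t\Sigma_t^a)^{-1}\big(\hat Q_t(\bar X_t-\mu_t)-D_t(\mu_t^a-\mu_t)\big),$$
so $\|\bar X_{t+1}-\mu_{t+1}\|\le C(\|\bar X_t-\mu_t\|+\|D_t\|\rho_{t+1}+\sqrt n\,\tau)$. Iterating the two recursions gives (13). If the exponent in the hypothesis is large enough, the smallness conditions hold at each step. ∎

**Corollary 1.** *Fix the system, the data and $t$. Suppose that $\Sigma_s$ is invertible and $Q_s\in\mathcal L$ for $1\le s\le t$. As $N\to\infty$, both filters are well defined up to time $t$ with probability tending to one, and $\bar X_t-\mu_t$ and $\hat Q_t^{-1}-\Sigma_t$ are $O_P(N^{-1/2})$. For SMEF, also $\hat Q_t-\mathcal Q(S_t^\star)=O_P(N^{-1})$.*

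*Proof.* Assumption 4.1 holds with $T=t$, $\eta=0$ and some finite $K$. Apply the two theorems with an arbitrary fixed $\delta$. ∎

The corollary contains [23, Theorem 4.1] and settles the convergence of SMEF under the same hypotheses.

**4.3. Comparison with the ideal ensemble.** For SMEF, put $D_t=\hat Q_t-Q_t$ and $\xi_{ti}=X_{ti}^a-X_{ti}^f$. Let $\xi_{ti}^\star$ be the corresponding increment of the ideal ensemble.

**Lemma 4.5.** *Fix the data, and let Assumption 4.1 hold.*

*(a) The ideal members are independent and Gaussian, with $X_{ti}^\star\sim\mathcal N(\mu_t,\Sigma_t)$ and $\xi_{ti}^\star\sim\mathcal N(\mu_t^a-\mu_t,\Sigma_t-\Sigma_t^a)$. For $s<t$, the vectors $\xi_{si}^\star$ and $X_{ti}^\star$ are independent.*

*(b) As long as SMEF is well defined,*

$$X_{ti}^f-X_{ti}^\star=\sum_{s<t}\Phi_{ts}D_s\xi_{si},\qquad\xi_{ti}-\xi_{ti}^\star=\sum_{s\le t}\tilde\Phi_{ts}D_s\xi_{si},\tag{14}$$

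*with deterministic matrices that satisfy*

$$\sum_{s<t}\|\Phi_{ts}\|+\sum_{s\le t}\|\tilde\Phi_{ts}\|\le C.\tag{15}$$

*Proof.* (a) Each ideal member is an affine function of its own random numbers, and its mean follows (7). If a centred forecast $x$ has covariance $\Sigma_t$, the centred analysis $x^a=\Sigma_t^a(Q_tx+H^\top R^{-1}W)$ has $\operatorname{Cov}(x^a)=\operatorname{Cov}(x^a,x)=\Sigma_t^a$. So $x^a-x$ has covariance $\Sigma_t-\Sigma_t^a$ and is independent of $x^a$. Later forecasts depend only on $x^a$ and fresh noise.

(b) Subtracting the two analysis equations shows that the analysis members differ by $\Sigma_t^aQ_t(X_{ti}^f-X_{ti}^\star)-\Sigma_t^aD_t\xi_{ti}$. Since $M\Sigma_t^a=F_t\Sigma_t$, we get (14) with
$$\Phi_{ts}=-F_{t,s}\Sigma_s,\qquad\tilde\Phi_{ts}=(\Sigma_t^aQ_t-I)\Phi_{ts}\quad(s<t),\qquad\tilde\Phi_{tt}=-\Sigma_t^a.$$
Assumption 4.1(a,b) gives (15). ∎

Thus the estimation error acts only through the increments, which are nearly independent of later forecasts. This is the source of the second-order bound (10).

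## 5. Sharpness and examples.

**5.1. Necessary ensemble size.** The dependence of (9) on $n$, $T$, $\delta$ and $N$ cannot be improved.

**Theorem 5.1.** *Let $M=0$ and $\Psi=I$, and let $\mathcal L$ consist of the diagonal matrices, so that Assumption 4.1 holds with $K=2$ and $\eta=0$. Let $N\ge2$ and $\alpha,\delta\in(0,\frac12]$. If either filter satisfies $\max_{t\le T}\|\hat Q_t^{-1}-\Sigma_t\|\le\alpha$ with probability at least $1-\delta$, then $N\ge\alpha^{-2}\log(nT/(8\delta))$.*

*Proof.* Put $\nu=N-1$. The $nT$ diagonal entries of the matrices $\hat Q_t^{-1}$ are independent copies of $\chi_\nu^2/N$. Let $p$ be the standard Gaussian measure of $\{x\in\mathbb R^\nu:\|x\|^2<(1-\alpha)\nu\}$. Under $\mathcal N(0,(1-\alpha)I)$, this set has probability $P(\chi_\nu^2<\nu)\ge\frac12$. The density of that law relative to the standard one has second moment $(1-\alpha^2)^{-\nu/2}$. By the Cauchy–Schwarz inequality,
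$$p\ge\tfrac14(1-\alpha^2)^{\nu/2}\ge\tfrac14e^{-N\alpha^2}.$$
The hypothesis gives $1-\delta\le(1-p)^{nT}$, whence $nTp\le2\delta$. ∎

**5.2. Instability of Gaussian resampling.**

**Theorem 5.2.** *There is a system with $n=3$ and the elementary design of the path $1-2-3$ that satisfies Assumption 4.1 for all $T$, with $\eta=0$ and a fixed $K$, and has the following property. For some $\alpha_0>0$, the probability that SMEF-GR is well defined and $\|\hat Q_t^{-1}-\Sigma_t\|\le\alpha_0$ for all $t\le2\log N$ tends to zero as $N\to\infty$.*

On the same system, Theorem 4.3 keeps the error of SMEF below $\alpha_0$ for a number of steps exponential in $N$, with probability tending to one.

*Proof.* Let $b=31$, $u=(1,0,-1)^\top$, $v=(1,1,0)^\top$, $z=(1,1,b)^\top$, and
$$\Sigma=\begin{bmatrix}1&0&0\\0&1&b\\0&b&1+b^2\end{bmatrix},\quad Q=\Sigma^{-1}=\begin{bmatrix}1&0&0\\0&1+b^2&-b\\0&-b&1\end{bmatrix},\quad B=\begin{bmatrix}1&b/2&0\\b/2&b^2&-b\\0&-b&1\end{bmatrix}.$$
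Observe the first two coordinates with $R=I_2$, so that $J=\operatorname{diag}(1,1,0)$. Put
$$M=\tfrac12uv^\top,\qquad\Psi=\Sigma-\tfrac14uu^\top,\qquad\Sigma_0=(Q+J)^{-1}.$$
Since $u^\top Qu=2$, we have $\Psi\succeq\Sigma/2$. Since $(Q+J)z=2v$, we have $v^\top(Q+J)^{-1}v=1$. Hence $\Sigma_t=\Sigma$ for all $t\ge1$, and Lemmas 3.1 and 4.2 give Assumption 4.1.

The function $\psi(S)=v^\top(\mathcal Q(S)+J)^{-1}v-1$ is smooth near $\Sigma$ and vanishes at $\Sigma$. Put $x_t=\psi(S_t)$. Given the past, the forecast ensemble at time $t+1$ is an independent Gaussian sample with covariance $\Gamma(x_t)$, where $\Gamma(x)=\Sigma+\frac x4uu^\top$. Let $\phi(x)=\psi(\Gamma(x))$. Direct multiplication gives
$$\Pi(\Sigma B)=\Pi(uu^\top Q)=\begin{bmatrix}1&b/2&0\\b/2&0&-b/2\\0&-b/2&1\end{bmatrix}.$$
By differentiating (2), we see that the derivative of $\mathcal Q$ at $\Sigma$ in the direction $uu^\top$ is $-B$. Therefore
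$$\phi'(0)=z^\top Bz/16=(1+b)/16=2.$$

Choose $x_*>0$ so that $|\phi(x)|\ge\frac74|x|$ for $|x|\le x_*$, and so that $\mathcal Q\succ0$ and $\psi$ is Lipschitz on a neighbourhood of $\Gamma([-x_*,x_*])$. Suppose that $0<|x_t|\le x_*$. The conditional mean square of $\|S_{t+1}-\Gamma(x_t)\|$ is $O(1/N)$. By Chebyshev's inequality, $|x_{t+1}|\ge\frac32|x_t|$ except with conditional probability at most $c_1/(Nx_t^2)$, where $c_1$ is a constant.

Fix $t_0$ and $\lambda>0$. Since $(3/2)^{2\log N}/\sqrt N\to\infty$, for large $N$ a sequence with $|x_{t_0}|\ge\lambda/\sqrt N$ leaves $[-x_*,x_*]$ by time $2\log N$, except with probability at most $c_1\lambda^{-2}\sum_{j\ge0}(4/9)^j\le2c_1/\lambda^2$.

We may write $S_{t+1}=\Gamma(x_t)^{1/2}\mathcal W_{t+1}\Gamma(x_t)^{1/2}$, with $x_0=0$ and independent sample covariances $\mathcal W_t$ of standard normal samples. The central limit theorem and the delta method show that $\sqrt N\,x_{t_0}$ converges in law to $\mathcal N(0,\sigma^2(4^{t_0}-1)/3)$. Here $\sigma>0$, because the derivative of $\psi$ at $\Sigma$ is nonzero and the limit law of $\sqrt N(\mathcal W_t-I)$ is nondegenerate on the symmetric matrices.

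Let $N$, then $t_0$, then $\lambda$ tend to infinity. The probability of staying in $[-x_*,x_*]$ up to time $2\log N$ tends to zero. By continuity, there is $\alpha_0>0$ such that $\|\hat Q_t^{-1}-\Sigma\|\le\alpha_0$ implies $|x_t|\le x_*$. ∎

**5.3. Systems with local interactions.** Model noise usually destroys the exact sparsity of $Q_t$. For local systems, however, Assumption 4.1(b–d) can be derived. Index the variables by a box in $\mathbb Z^q$ or by a $q$-dimensional discrete torus, with the maximum distance. A matrix has *range $k$* if its entries vanish at distances greater than $k$.

**Theorem 5.3.** *Let $M$, $J$, $\Psi^{-1}$ and $\Sigma_0^{-1}$ have range $k_0\ge1$. Let $\|M\|,\|J\|\le\kappa$, and let $\Psi,\Sigma_0,\dots,\Sigma_T$ have spectra in $[\kappa^{-1},\kappa]$. There is $C'$, depending only on $\kappa,q,k_0$, such that for every $\alpha\in(0,\frac13]$ some $k\le C'\log^2(1/\alpha)$ has the following property. If $\mathcal L$ consists of all symmetric matrices of range $k$ and*
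$$N\ge C'\alpha^{-2}\big(\log(1/\alpha)\big)^{C'}\log(4nT/\delta),$$
*then Theorem 4.3 applies with $C\varepsilon\le\alpha$.*

*Proof.* The constant $C'$ may grow from line to line. Let $\mathbf Q$ be the precision matrix of $(X_0,\dots,X_t)$ given $y_1,\dots,y_{t-1}$. Its quadratic form is
$$x_0^\top\Sigma_0^{-1}x_0+\sum_{s=1}^t(x_s-Mx_{s-1})^\top\Psi^{-1}(x_s-Mx_{s-1})+\sum_{s=1}^{t-1}x_s^\top Jx_s.$$
So $\|\mathbf Q\|\le C'$, and its blocks have range $3k_0$. The conditional mean minimizes the error covariance, so $\mathbf Q^{-1}$ is dominated by the joint covariance of $(X_s-\mu_s)_{0\le s\le t}$. For $1\le s\le s'$, the blocks of the latter are $F_{s',s}\Sigma_s$, which decay geometrically by Lemma 4.2. Including $X_0$ adds at most $\kappa$ to the norm. Hence $\|\mathbf Q^{-1}\|\le C'$.

The matrix $\Sigma_t$ is a diagonal block of $\mathbf Q^{-1}$. Truncating a Neumann series at degree $j$ (cf. [9]) gives a symmetric matrix of range $3k_0j$ within $C'e^{-j/C'}$ of $\Sigma_t$. For $j\ge C'$, its spectrum lies in $[1/(2\kappa),2\kappa]$. Truncating the series for its inverse at degree $j$ gives a symmetric $Q_t^\circ$ of range $k=3k_0j^2$, with $\eta\le C'e^{-j/C'}$.

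For this design, $\operatorname{vol}(i)\le(2ki+1)^q$. Lemmas 3.1 and 4.2 give Assumption 4.1 with $K\le C'k^q$, so $C\le C'j^{C'}$. Taking $j$ of order $\log(1/\alpha)$, with a large enough factor, gives $C\eta\le\alpha/2$. The condition on $N$ gives $C\tau\le\alpha/2$. ∎

## 6. Discussion and conclusion.

Under Assumption 4.1 with fixed $K$ and $\eta=0$, an ensemble of order $\alpha^{-2}\log(nT/\delta)$ suffices for SMEF to keep its covariance error below a small $\alpha$ for $T$ steps, and in general this size is necessary. No inflation, sample splitting or correction of $\hat Q_t$ is needed. Gaussian resampling feeds the estimation error back into the ensemble covariance at first order, which can shorten the horizon from exponential to logarithmic in $N$.

The results are restricted to linear Gaussian systems with well-conditioned forecast covariances. In particular, they do not contain the infinite-horizon results of [7] for noise-free models with degenerating covariances. We have not optimized the power of $K$, and we do not know whether the bound on $\Lambda$ can be dropped for general graphs of bounded degree.

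## Appendix A. Gaussian estimates.

Let $g$ be a matrix with $\nu=N-1$ columns and independent standard normal entries. Put $\ell=N\tau^2\ge4$ and $p_0=e^{-\ell/2}=(\delta/(4nT))^3$, and assume $\tau\le1$. For two values $g,g'$ and a function $f$, write
$$f=f(g),\qquad f'=f(g'),\qquad\Delta f=f-f',\qquad h=\|g-g'\|_F/\sqrt N.$$
A set $\Omega$ of values of $g$ is *symmetric* if it is Borel and $\Omega=-\Omega$. We use four known facts, in which $x>0$.

(F1) If a real function $f$ is $\lambda$-Lipschitz, then $P(f-\mathbb Ef>\lambda x)\le e^{-x^2/2}$ [4, Theorem 5.6].

(F2) A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant [19].

(F3) $P(|\chi_\nu^2-\nu|>2\sqrt{\nu x}+2x)\le2e^{-x}$ [15, Lemma 1].

(F4) If a $p\times p$ matrix $\mathcal M$ has centred, jointly Gaussian entries and $\|\mathbb E\mathcal M\mathcal M^\top\|,\|\mathbb E\mathcal M^\top\mathcal M\|\le\sigma^2$, then $P(\|\mathcal M\|>\sigma x)\le2pe^{-x^2/2}$ [22, Theorem 1.5].

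**Lemma A.1.** *If $G,\tilde G$ are deterministic with at most $n$ rows, then $\|N^{-1}Ggg^\top\tilde G^\top-G\tilde G^\top\|_{\max}\le4\tau\|G\|\|\tilde G\|$, except with probability at most $4n^2p_0$.*

*Proof.* For a unit vector $w$, (F3) gives $|N^{-1}\|g^\top w\|^2-1|\le\sqrt2\tau+\tau^2+1/N\le4\tau$, except with probability $2p_0$. Apply polarization to each pair of normalized rows. ∎

The next lemma is a variant of the bounds for masked sample covariances in [5].

**Lemma A.2.** *Let $U=N^{-1/2}Gg$ and $\Theta$ be independent $n\times\nu$ matrices, with $G$ deterministic, and let $\Phi\in\mathbb R^{n\times n}$ be deterministic. Except with probability at most $2n^2p_0$, all $B,\tilde B$ supported on $\mathcal E$ satisfy*
$$|\langle BU,\Phi\tilde B\Theta\rangle|\le d\tau\|G\|\,\|\Phi\|\,\|\Theta\|_{\rm row}\|B\|_F\|\tilde B\|_F.$$

*Proof.* Condition on $\Theta$. Let $\mathcal M$ be the Gaussian matrix of this bilinear form in the basis $e_ie_j^\top$, $(i,j)\in\mathcal E$. For fixed $X$, we have $\mathbb E\langle U,X\rangle^2\le\|G\|^2\|X\|_F^2/N$. If $\|B\|_F=\|\tilde B\|_F=1$, then
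$$\sum_{(i,j)\in\mathcal E}\|e_je_i^\top\Phi\tilde B\Theta\|_F^2\le d\|\Phi\tilde B\Theta\|_F^2\le d^2\|\Phi\|^2\|\Theta\|_{\rm row}^2,$$
$$\sum_{(i,j)\in\mathcal E}\|B^\top\Phi e_ie_j^\top\Theta\|_F^2\le d\|B^\top\Phi\|_F^2\|\Theta\|_{\rm row}^2\le d\|\Phi\|^2\|\Theta\|_{\rm row}^2.$$
So (F4) applies with $\sigma=d\|G\|\|\Phi\|\|\Theta\|_{\rm row}/\sqrt N$ and $x=\sqrt\ell$. ∎

A dense matrix can increase the row norm by a factor $\sqrt n$. The following lemma rules this out for the products in (14), although their factors are dependent.

**Lemma A.3.** *Let $\Omega$ be symmetric with $P(\Omega)\ge\frac12$. Let $\Xi:\Omega\to\mathbb R^{n\times\nu}$ be odd and $D:\Omega\to\mathbb R^{n\times n}$ be even. Suppose that $a>0$, $L\ge1$, $\tau\le\theta\le1$, and, for all $g,g'\in\Omega$,*
$$\|\Xi\|_{\rm row}\le a,\quad\|\Delta\Xi\|_F\le ah,\quad\|D\|\le\theta,\quad\Delta D\in\mathcal L,\quad\|\Delta D\|_F\le Lh.$$
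*Then, for each deterministic $\Phi\in\mathbb R^{n\times n}$, we have $\|\Phi D\Xi\|_{\rm row}\le13\sqrt d\,La\theta\|\Phi\|$ on $\Omega$, outside a symmetric set of probability at most $np_0$.*

*Proof.* Let a real function $\varphi$ be odd and $\lambda$-Lipschitz on a symmetric set $\mathcal O$. The odd part of its extension (F2) is a $\lambda$-Lipschitz extension with mean zero. By (F1) and integration,

$$P(\mathcal O\cap\{|\varphi|>\lambda x\})\le2e^{-x^2/2},\qquad\mathbb E[\varphi^2;\mathcal O]\le4\lambda^2,\qquad\mathbb E[\varphi^4;\mathcal O]\le16\lambda^4.\tag{16}$$

Put $\beta=\sqrt d\,La\theta$, fix a unit vector $u$, and let $f=(f_1,\dots,f_\nu)=u^\top D\Xi$. Define $\Omega_j=\Omega\cap\{\max_i|\Xi_{ij}|\le a\tau\}$. By (16), $P(\Omega\setminus\Omega_j)\le2np_0$. On $\Omega_j$, the function $f_j$ is odd, and (1) gives
$$|\Delta f_j|\le\|\Delta D\,\Xi e_j\|+\theta\|\Delta\Xi\|_F\le2\beta h.$$
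Hence $\mathbb E[f_j^2;\Omega_j]\le16\beta^2/N$. Since $f_j^2\le\theta^2\sum_i\Xi_{ij}^2$, the Cauchy–Schwarz inequality and (16) give
$$\mathbb E[f_j^2;\Omega\setminus\Omega_j]\le\theta^2n\,\frac{4a^2}N\,(2np_0)^{1/2}\le\frac{4\beta^2}N.$$
Thus $\mathbb E[\|f\|^2;\Omega]\le20\beta^2$, and Markov's inequality yields $P(\Omega\cap\{\|f\|\le9\beta\})\ge\frac14$.

By (1), $\|f\|$ is Lipschitz on $\Omega$ with constant $\lambda=2\sqrt d\,La/\sqrt N$. Extend it by (F2). Since $\frac14>e^{-2}$, (F1) shows that the extension has mean at most $9\beta+2\lambda$. By (F1) again, $\|f\|\le9\beta+(2+\sqrt\ell)\lambda\le13\beta$ on $\Omega$, except with probability $p_0$. Apply this to the normalized rows of $\Phi$. ∎

## Appendix B. Proof of Theorem 4.3.

We use finitely many conditions of the form $C\varepsilon\le1$. They all hold if the exponent in the theorem is large enough.

**B.1. Anomalies.** Collect the standard normal variables used by member $i$ up to time $T$ in a column $\gamma_i$. Let $O\in\mathbb R^{N\times\nu}$ have orthonormal columns orthogonal to $(1,\dots,1)^\top$. Then $g=[\gamma_1,\dots,\gamma_N]O$ is standard Gaussian and independent of the average $\bar\gamma\sim\mathcal N(0,I/N)$. Define
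$$Z_t=N^{-1/2}[X_{t1}^f,\dots,X_{tN}^f]O,\qquad\Xi_t=N^{-1/2}[\xi_{t1},\dots,\xi_{tN}]O,$$
and let $U_t$ and $\Theta_t$ be the same quantities for the ideal ensemble. Then $S_t=Z_tZ_t^\top$ and $S_t^\star=U_tU_t^\top$.

Multiplication by $O$ removes the data and $\bar\gamma$ from Algorithm 2. By induction, $Z_t$ and $\Xi_t$ are odd functions of $g$ alone and $D_t$ is even, wherever they are defined. Also $\Delta D_t\in\mathcal L$. By Lemma 4.5,

$$Z_t-U_t=\sum_{s<t}\Phi_{ts}D_s\Xi_s,\qquad\Xi_t-\Theta_t=\sum_{s\le t}\tilde\Phi_{ts}D_s\Xi_s.\tag{17}$$

Moreover, $U_t=N^{-1/2}G_tg$ and $\Theta_t=N^{-1/2}\tilde G_tg$, with deterministic matrices such that
$$G_tG_t^\top=\Sigma_t,\qquad\tilde G_t\tilde G_t^\top\preceq\Sigma_t,\qquad\tilde G_sG_t^\top=0\quad(s<t).$$
In particular, $\|\Delta U_t\|_F$ and $\|\Delta\Theta_t\|_F$ are at most $\sqrt K\,h$.

For $t\le T$ and $k\le n$, put
$$w=G_t^\top e_k/\|G_t^\top e_k\|,\qquad\zeta=N^{-1/2}g^\top w,\qquad g^\perp=(I-ww^\top)g,\qquad U_s^\perp=N^{-1/2}G_sg^\perp,$$
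with the dependence on $(t,k)$ suppressed. The $k$th row of $U_t$ is $(\Sigma_t)_{kk}^{1/2}\zeta^\top$. The vector $\zeta\sim\mathcal N(0,I/N)$ is independent of $g^\perp$, and $\tilde G_sw=0$ for $s<t$.

Lemmas A.1 and A.2 give a symmetric set $\Omega_0$, of probability at least $1-20n^3T^3p_0$, on which the following hold for all $t\le T$, $s<t$, $k\le n$ and $B,\tilde B\in\mathcal L$:

$$\|S_t^\star-\Sigma_t\|_{\max}\le4K\tau,\qquad\|U_t\|_{\rm row}\le K,\qquad\|\Theta_t\|_{\rm row}\le K,\tag{18}$$

$$|\langle Q_t^\circ BU_t,\Phi_{ts}\tilde B\Theta_s\rangle|+|\langle BQ_t^\circ U_t,\Phi_{ts}\tilde B\Theta_s\rangle|\le C\tau\|\Phi_{ts}\|\,\|B\|_F\|\tilde B\|_F,\tag{19}$$

$$\big|\|\zeta\|^2-1\big|\le4\tau,\qquad\|\Theta_s\zeta\|_{\max}+\|U_s^\perp\zeta\|_{\max}\le C\tau.\tag{20}$$

**B.2. The induction hypothesis and its consequences.** We shall shrink $\Omega_0$ to a symmetric set $\Omega$ such that, for all $g,g'\in\Omega$ and $s\le T$,

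$$\|S_s-\Sigma_s\|_{\max}\le5K\varepsilon,\tag{H1}$$
$$\|\Delta D_s\|_F\le K^8h,\tag{H2}$$
$$\|\Xi_s\|_{\rm row}\le2K.\tag{H3}$$

Only these three bounds are carried from one time to the next. All other estimates are derived from them afresh, so the constants do not grow with time. By Lemma 2.1, (H1) implies that $\hat Q_s$ exists and is positive definite, and that

$$\|D_s\|+\|\hat Q_s-Q_s^\circ\|\le C\varepsilon,\qquad\|BZ_s\|_F^2\ge\|B\|_F^2/(2K)\quad(B\in\mathcal L).\tag{21}$$

**Lemma B.1.** *Let $\Omega\subset\Omega_0$ be symmetric with $P(\Omega)\ge\frac12$, and let $0\le t\le T$ and $b\ge1$. Suppose that (H1), (H2) and $\|\Xi_s\|_{\rm row}\le b$ hold on $\Omega$ for $s\le t$. Then*

$$\max_{s\le t}\|\Delta\Xi_s\|_F\le2\max_{s\le t}\|\Delta\Theta_s\|_F+Cb\max_{s\le t}\|\Delta D_s\|_F\le Cbh.\tag{22}$$

*After removing from $\Omega$ a symmetric set of probability at most $2nT^2p_0$, we also have*

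$$\|\Xi_s-\Theta_s\|_{\rm row}\le Cb\varepsilon\quad(s\le t),\qquad\|Z_s-U_s\|_{\rm row}\le Cb\varepsilon\quad(s\le\min\{t+1,T\}).\tag{23}$$

*The constants do not depend on $b$.*

*Proof.* By (1) and (21), $\|\Delta(D_s\Xi_s)\|_F\le\sqrt d\,b\|\Delta D_s\|_F+C\varepsilon\|\Delta\Xi_s\|_F$. Insert this in (17), use (15), and absorb the last term to obtain (22).

Now apply Lemma A.3, with $a=Cb$, $L=K^8$ and $\theta=C\varepsilon$, to each of the at most $2T^2$ relevant terms in (17). Summing with (15) gives (23). ∎

**Lemma B.2.** *On a set $\Omega\subset\Omega_0$, suppose that (H1)–(H3) hold for $s<t$, that (H1) holds for $s=t$, and that (23) holds with $b=2K$ and with $t-1$ in place of $t$. Then, for $g,g'\in\Omega$,*

$$\|\Delta D_t\|_F\le2K\|\Pi(Q_t^\circ\Delta S_t^\star)\|_F+C\varepsilon h\le K^8h.\tag{24}$$

*Proof.* We omit the index $t$ and put $B=\Delta D\in\mathcal L$. By (2), $\langle BZ,\hat QZ\rangle=\operatorname{tr}B=\langle BZ',\hat Q'Z'\rangle$. Subtraction gives

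$$\|BZ\|_F^2=-\langle\hat Q'BZ,\Delta Z\rangle-\langle B\hat Q'Z',\Delta Z\rangle.\tag{25}$$

By (1), (18), (21) and (23),

$$\|\hat Q'BZ-Q^\circ BU\|_F+\|B\hat Q'Z'-BQ^\circ U'\|_F\le C\varepsilon\|B\|_F.\tag{26}$$

For $s<t$, we have two expansions,
$$\Delta(D_s\Xi_s)=\Delta D_s\,\Xi_s+D_s'\,\Delta\Xi_s=\Delta D_s\,\Xi_s'+D_s\,\Delta\Xi_s.$$
By (H2), (21), (23) and the deterministic bound (22), this matrix is within $C\varepsilon h$ of both $(\Delta D_s)\Theta_s$ and $(\Delta D_s)\Theta_s'$ in the Frobenius norm. Hence $\|\Delta Z\|_F\le Ch$, and $\Delta Z$ is within $C\varepsilon h$ of each of
$$\Delta U+\sum_{s<t}\Phi_{ts}(\Delta D_s)\Theta_s\qquad\text{and}\qquad\Delta U+\sum_{s<t}\Phi_{ts}(\Delta D_s)\Theta_s'.$$

Make the replacements (26) in (25). Use the first approximation of $\Delta Z$ in the first term and the second approximation in the second term. By (19), applied at $g$ and at $g'$ respectively, together with (H2) and (15), the sums over $s$ contribute at most $C\tau h\|B\|_F$. Up to an error $C\varepsilon h\|B\|_F$, the right side of (25) is thus the negative of

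$$\langle Q^\circ BU,\Delta U\rangle+\langle BQ^\circ U',\Delta U\rangle=\langle B,Q^\circ\Delta S^\star\rangle.\tag{27}$$

The lower bound in (21) now gives the first inequality in (24).

The identity (27) holds for every $B\in\mathcal L$. By (1), (18) and $\|Q^\circ\|\le2K$, its left side is at most $4K^{7/2}h\|B\|_F$ in absolute value. So the middle expression in (24) is at most $(8K^{9/2}+C\varepsilon)h\le K^8h$. ∎

**B.3. The induction step.** Suppose that (H1)–(H3) hold for $s<t$ on a symmetric set $\Omega\subset\Omega_0$. For $t=1$, this is vacuous and we take $\Omega=\Omega_0$. The count at the end of this subsection shows that $P(\Omega)\ge\frac12$ throughout.

*Step 1.* Apply Lemma B.1 with $t-1$ in place of $t$ and $b=2K$, and shrink $\Omega$ accordingly. Then $E=Z_t-U_t$ satisfies $\|E\|_{\rm row}\le C\varepsilon$, and Lemma B.2 applies at every time $s<t$.

*Step 2: the second-order estimate.* We have

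$$S_t-S_t^\star=EU_t^\top+U_tE^\top+EE^\top,\tag{28}$$

and $\|EE^\top\|_{\max}\le C\varepsilon^2$. Fix $k$, and take $w$, $\zeta$ and $g^\perp$ belonging to $(t,k)$. The $k$th column of $EU_t^\top$ is $(\Sigma_t)_{kk}^{1/2}E\zeta$, so we need to bound $E\zeta$.

Let $g,g'\in\Omega$ have the same $g^\perp$. Then $h=\|\Delta\zeta\|\le3$ by (20). For $s<t$, we have $\Delta\Theta_s=0$ and $U_s=U_s^\perp+a_s\zeta^\top$, where $a_s=G_sw$ has norm at most $\sqrt K$. Therefore
$$\Delta S_s^\star=a_sx_s^\top+x_sa_s^\top+(\|\zeta\|^2-\|\zeta'\|^2)a_sa_s^\top,\qquad x_s=U_s^\perp\Delta\zeta,$$
and $\|x_s\|_{\max}\le C\tau$ by (20). For $B\in\mathcal L$, (1) gives
$$|\langle B,Q_s^\circ\Delta S_s^\star\rangle|\le\|Q_s^\circ a_s\|\|Bx_s\|+\|a_s\|\|BQ_s^\circ x_s\|+C\tau\|B\|_F\le C\tau\|B\|_F.$$
The first inequality in (24) yields $\|\Delta D_s\|_F\le C\varepsilon$ for all $s<t$. Since $\Delta\Theta_s=0$, the first inequality in (22) then yields $\|\Delta\Xi_s\|_F\le C\varepsilon$. Also, $\|\Xi_s\zeta\|_{\max}\le C\varepsilon$ by (20) and (23). Using (17), (15), (21) and (1), we conclude that

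$$\|(E-E')\zeta\|\le\sum_{s<t}\|\Phi_{ts}\|\Big(\|(\Delta D_s)\Xi_s\zeta\|+\|D_s'(\Delta\Xi_s)\zeta\|\Big)\le C\varepsilon^2.\tag{29}$$

Now condition on $g^\perp$. If some point of $\Omega$ has this value of $g^\perp$, fix one such point $g'$. Then $E'$ is a fixed matrix with $\|E'\|_{\rm row}\le C\varepsilon$, while $\zeta\sim\mathcal N(0,I/N)$. So $\|E'\zeta\|_{\max}\le C\varepsilon\tau$, except with probability $2np_0$.

By (29), every section of the Borel set $\Omega\cap\{\|E\zeta\|_{\max}>C\varepsilon^2\}$ at fixed $g^\perp$ therefore has probability at most $2np_0$. By Fubini's theorem, so does the set itself. No measurable choice of $g'$ is required. These sets are symmetric, and we remove them for $k=1,\dots,n$. Then (28) gives

$$\|S_t-S_t^\star\|_{\max}\le C\varepsilon^2.\tag{30}$$

With (18), this proves (H1) at time $t$.

*Step 3.* Lemma B.2 now applies at time $t$ and gives (H2).

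*Step 4.* By the proof of Lemma 4.5,
$$(I+\Sigma_t^aD_t)\Xi_t=\Theta_t+(\Sigma_t^aQ_t-I)E.$$
This gives the crude bound $\|\Xi_t\|_{\rm row}\le\|\Xi_t\|_F\le2K\sqrt n$.

Suppose that $\|\Xi_t\|_{\rm row}\le b$ on $\Omega$ for some $b\ge4K$. After the removal in Lemma B.1, we have $\|\Xi_t\|_{\rm row}\le K+Cb\varepsilon\le b/2$. Start from $b=2^{j+1}K$ with $j=\lceil\log_2\sqrt n\rceil$, and repeat this $j$ times. The result is (H3) at time $t$.

At each time, Lemma B.1 was used $j+1\le n$ times, and Step 2 removed probability at most $2n^2p_0$. Including the complement of $\Omega_0$, the total probability removed up to time $T$ is at most
$$20n^3T^3p_0+T(2n^2T^2+2n^2)p_0\le24n^3T^3p_0<\delta/2.$$
This completes the induction. The bound (9) follows from (21) and Assumption 4.1(a). The bound (10) follows from (30), (18) and (4).

**B.4. The mean.** Average (14) over the members. For block matrices $[\Upsilon_{ts}]$, the norm $\max_t\sum_s\|\Upsilon_{ts}\|$ is submultiplicative. On $\Omega$, the lower triangular block matrices $[\Phi_{ts}D_s]$ and $[\tilde\Phi_{ts}D_s]$ have norm at most $C\varepsilon\le\frac12$.

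Solve the second averaged equation by a Neumann series and substitute the result in the first. The ideal averages are $\mu_t+G_t\bar\gamma$ and $\mu_s^a-\mu_s+\tilde G_s\bar\gamma$, so

$$\bar X_t-\mu_t=\sum_{s<t}\Upsilon_{ts}(\mu_s^a-\mu_s)+\Big(G_t+\sum_{s<t}\Upsilon_{ts}\tilde G_s\Big)\bar\gamma,\qquad\sum_{s<t}\|\Upsilon_{ts}\|\le C\varepsilon,\tag{31}$$

where the $\Upsilon_{ts}$ depend only on $g$. Given $g\in\Omega$, the last term is centred with covariance at most $(C/N)I$. This proves (11).

If the data come from (6), then $\mu_s^a-\mu_s$ is centred, is independent of $(g,\bar\gamma)$, and has covariance $\Sigma_s-\Sigma_s^a\preceq KI$. By (31) and Minkowski's inequality, $\mathbb E[(u^\top(\bar X_t-\mu_t))^2\mid g]\le C\varepsilon^2$ on $\Omega$ for every unit vector $u$. Finally, $X_t-\mu_t\sim\mathcal N(0,\Sigma_t)$ is independent of $(Y_1,\dots,Y_{t-1},g,\bar\gamma)$. The matrix in (12) therefore equals
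$$\Sigma_t+\mathbb E\big[(\bar X_t-\mu_t)(\bar X_t-\mu_t)^\top\mid\Omega\big],$$
and (12) follows from $I\preceq K\Sigma_t$. ∎
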